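# Sharp Adaptive Detection of Sparse Mixtures under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rare signal is carried by few individuals, so detecting it conflicts with protecting each record. We quantify this conflict for (ϵ, δ)-differentially private tests with a known null distribution and a signal fraction of at most $n^{-1/2}$. Let $\eta=\min(1,\epsilon+\delta)$ and $N=n\eta^2$. For a standard normal null, under the regularity condition of Cai and Wu, we find the exact detection boundary when $\eta=n^{-\gamma+o(1)}$ and attain it with a test that does not know the alternative. For these models, this answers a question of Zhang. The entire non-private region survives if and only if $\eta=n^{-o(1)}$, whereas the earlier adaptive guarantee required $\delta>0$ and $\epsilon\gg(\log\log n)^{-1/2}$. For any null density and all $N$ above a constant, we then determine, up to constant factors, the price of not knowing a likelihood ratio with at most $k$ interior modes. It is $\sqrt{\log N}$ for $k=0$ and $k\log(eN/k^2)$ for $1\le k\le\sqrt N$, and our test attains it for all $k$ at once. For Gaussian location mixtures, we locate the curved part of the boundary within $O(1/\sqrt{\log n})$ in the mean. On the vertical part, as $\eta\to0$ and $N\to\infty$, we find the exact limiting power.**

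## I. Introduction

In disease surveillance, genomics and fraud screening, an analyst often needs to know whether a large collection of measurements contains a few that are not noise. The unusual records are typically also the most sensitive. It is therefore important to know how much privacy can be promised before detection becomes impossible.

Without privacy, Ingster [2] found the detection boundary for sparse Gaussian mixtures, and Donoho and Jin [3] showed that higher criticism attains it adaptively. Cai and Wu [4] extended both results to general signal distributions.

Under differential privacy (DP) [5], Canonne et al. [6] characterized the sample complexity of testing two *known* distributions up to constants; see also [7]. Acharya et al. [8] obtained the rates of discrete identity testing, which depend on the privacy parameters through $\epsilon+\delta$. Awan and Slavković [9] constructed most powerful private binomial tests. More recently, Kim [10] gave adaptive rates for smooth two-sample testing, and Hung [11] treated sparse regression and sparse mean vectors up to logarithmic factors.

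The closest work is that of Zhang [1]. Theorem 3 there states that a noisy higher criticism test succeeds in the Cai–Wu region if
$$\epsilon^2\log\log n/\log(1.25/\delta)\to\infty. \tag{1}$$
Inside that region, [1] rules out detection when $n\epsilon\to0$ and $n\delta\to0$, and leaves the precise boundary open.

We make three contributions, all for a known null and a signal fraction of at most $n^{-1/2}$. First, under the model assumptions of [1, Theorem 3], we attain the exact boundary adaptively at every polynomial privacy level, including pure DP (Theorem 3). The boundary for a known alternative could also be computed from [6], but the test there requires the likelihood ratio. Second, we prove matching finite-sample bounds on the price of adaptation for an arbitrary null density and any number of modes (Theorems 2 and 4). Third, for Gaussian location mixtures, we show that no logarithmic price is paid on the curved and vertical parts of the boundary. On the vertical part we obtain the exact limiting power as $\epsilon+\delta\to0$ (Theorem 5).

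The two rates in the second contribution have non-private counterparts in Gaussian sequence models, for the monotone cone [12] and for sparse vectors [13]. Non-private testing of multimodal distributions in total variation is studied in [14]. Our construction borrows additive scale penalties from [15], geometric partitions from [16], and penalized dyadic partitions from [17]. Privatizing a maximum of statistics only once is also used in [10], [11].

Section II gives the background. Section III presents the lower bounds, Section IV the test and its guarantees, and Section V some examples. Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries

### A. Detection of Sparse Mixtures

We observe i.i.d. $X_1,\dots,X_n$ and test
$$\mathcal H_0:X_i\sim p\qquad\text{against}\qquad\mathcal H_1:X_i\sim(1-\lambda)p+\lambda g_n .$$
The density $p$ is known, and $g_n$ is absolutely continuous with respect to it. **Throughout, $0<\lambda\le n^{-1/2}$.** This includes the usual choice $\lambda=n^{-\beta}$ with $1/2<\beta<1$. The *risk* of a test is the sum of its two error probabilities.

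Let $F$ be the null distribution function and $U_i=1-F(X_i)$. These p-values are uniform under $\mathcal H_0$. Under $\mathcal H_1$ they have density
$$q=1-\lambda+s,\qquad s\ge0,\qquad\int_0^1s=\lambda .$$
Every such *signal* $s$ arises, by taking $g_n=p\cdot s(1-F)/\lambda$. Since $X_i=F^{-1}(1-U_i)$ almost surely under both hypotheses, we may work with the $U_i$. Subscripts $0$ and $s$ on probabilities and expectations indicate the hypothesis.

We write $s\in\mathcal S_k$ if at most $k$ points cut $(0,1)$ into intervals on each of which $s$ is first nonincreasing and then nondecreasing. Either part may be empty. Thus $\mathcal S_k$ allows $k$ interior modes, in addition to peaks in the two tails.

Let $Q$ be the standard normal tail function. For a standard normal null, the regularity condition of [1], [4] is that
$$\frac{\log (g_n/p)(u\sqrt{2\log n})}{\log n}\to\alpha(u)\quad\text{uniformly in }u\in\mathbb R \tag{2}$$
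for some measurable $\alpha:\mathbb R\to\mathbb R$.

### B. Differentially Private Hypothesis Tests

Two databases are neighbors if they differ in at most one entry. The *sensitivity* of a statistic is its largest change between neighbors. We identify a test with its rejection probability $\phi(\mathbf x)$.

**Definition 1.** *A test is (ϵ, δ)-DP if all neighbors satisfy $\phi(\mathbf x')\le e^\epsilon\phi(\mathbf x)+\delta$ and $1-\phi(\mathbf x)\le e^\epsilon(1-\phi(\mathbf x'))+\delta$.*

We allow any $\epsilon\ge0$ and $\delta\in[0,1]$ with $\epsilon+\delta>0$, and put
$$\eta=\min(1,\epsilon+\delta),\qquad N=n\eta^2 .$$
Definition 1 is equivalent to $\phi(\mathbf x')\le R(\phi(\mathbf x))$, where
$$R(y)=\min\{1,\ e^\epsilon y+\delta,\ 1-e^{-\epsilon}(1-y-\delta)\}.$$
This map is nondecreasing and concave on $[0,1]$. Its iterates $R^j$ underlie the binomial tests of [9].

**Lemma 1.** *We have $\frac\eta2\min(y,1-y)\le R(y)-y\le\eta$. If $S\ge0$ has sensitivity at most $\eta$ and $\theta,\theta'\in(0,1/2)$, then $\phi=R^{\lfloor S/\eta\rfloor}(\theta)$ is (ϵ, δ)-DP. Moreover, $\phi\ge1-\theta'$ whenever $S\ge3\log\frac1{\theta\theta'}+3$.*

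*Proof of Lemma 1.* Subtract $y$ from the three terms defining $R$. The first gives $1-y$, and the second gives at least $\eta y$. The third gives $(1-y)(1-e^{-\epsilon})+\delta e^{-\epsilon}$, which lies between $(1-y)(1-e^{-\eta})$ and $\epsilon+\delta$. This proves the first claim. Privacy holds because $\lfloor S/\eta\rfloor$ changes by at most one between neighbors.

While $y\le1/2$, each iteration multiplies $y$ by at least $e^{\eta/3}$. Afterwards it multiplies $1-y$ by at most $e^{-\eta/2}$. Hence $3\eta^{-1}\log\frac1{\theta\theta'}+2$ iterations suffice. □

## III. Fundamental Bounds for (ϵ, δ)-Differentially Private Tests

We measure a signal by its *private information*
$$I(s)=n\int_0^1\psi(s(u))\,du,\qquad\psi(x)=x\min(x,\eta).$$
Note that $I(s)\le n\eta\lambda\le\sqrt N$. This quantity is a version, for sparse mixtures, of the clipped divergences in [6], [7]. The first theorem is the coupling argument of [6], [8] in the form we need.

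**Theorem 1.** *For every measurable $A\subset(0,1)$ and every (ϵ, δ)-DP test,*
$$|\mathrm{risk}-1|\le\frac12\Big(e^{\,n\int_{A^c}s^2}-1\Big)^{1/2}+n\eta\int_As .$$
*In particular, $|\mathrm{risk}-1|\le\frac12(e^{I(s)}-1)^{1/2}+I(s)$.*

Conversely, as in [6], a large constant value of $I=I(s)$ suffices when $s$ is known. Take $f=\min(s,\eta)$. The sum $Y=\sum_i(f(U_i)-\int f)$ has variance at most $2I$ under both hypotheses. Its mean is $0$ under $\mathcal H_0$ and at least $I-\sqrt I$ under $\mathcal H_1$. Now apply Lemma 1 to $(Y-I/2)_+$.

More information is needed when $s$ is unknown. Define
$$\Pi_k(N)=\begin{cases}\sqrt{\log N},&k=0,\\ k\log(eN/k^2),&1\le k\le\sqrt N,\\ \sqrt N,&k>\sqrt N.\end{cases}$$

**Theorem 2.** *For every $\zeta\in(0,1)$ there are $c,N_0>0$, depending only on $\zeta$, with the following property. If $N\ge N_0$ and $k\ge0$, then every test, private or not, has risk at least $1-\zeta$ against some $s\in\mathcal S_k$ with $I(s)\ge c\,\Pi_k(N)$.*

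## IV. Differentially Private Multiscale Higher Criticism Test

Classical higher criticism divides each count by its null standard deviation. Its sensitivity is then set by the smallest counts. We instead subtract a penalty from each tail count. We standardize counts only on intervals of length at least $4/N$, where one record has an effect smaller than $\eta$.

Fix $\theta\in(0,1/2)$ and $w>0$. For an interval $J$, let $\nu(J)=\#\{i:U_i\in J\}-n|J|$.

*Tail counts.* For each $l\in\mathbb Z$ with $t_l=2^l/N\le1$, put $y_l=w+2\log(1+|l|)$. Define
$$\mathrm{HC}=\eta\,\sup_l\ \max_{J\in\{(0,t_l],\,[1-t_l,1)\}}\Big\{\nu(J)-\sqrt{2nt_ly_l}-y_l\Big\}.$$
The correction $y_l$ is smallest at the p-value $1/N$. There the sampling error of a count is of the same order, $1/\eta$, as the noise that privacy requires.

*Block statistics.* These are used only if $N\ge8$. Let $M$ be the power of two in $(N/8,N/4]$. A *cell* is a dyadic subinterval of $(0,1]$ of length at least $1/M$. For cells $J$ and $B$, define $Z_J=\nu(J)/\sqrt{n|J|}$ and
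$$V_B=\max_{\mathcal R,\,z}\Big\{\sum_{J\in\mathcal R}(z_JZ_J-z_J^2)-3(|\mathcal R|-1)\Big\}\ge0 .$$
Here $\mathcal R$ ranges over partitions of $B$ into cells, and each $z_J$ over the integers in $[0,\sqrt{N|J|}]$. The maximum can be computed recursively on the dyadic tree.

Let $\mathcal P_0$ be the partition with cut points $2^{-i}$ and $1-2^{-i}$, $1\le i\le\log_2M$. For $1\le j\le\log_2M$, let $\mathcal P_j$ be the partition into cells of length $2^{j-1}/M$. We call their members *blocks*, and set
$$D_j=|\mathcal P_j|,\qquad W_j=\frac12\sum_{B\in\mathcal P_j}(V_B+Z_B).$$

*The test.* Let
$$S=\max\Big\{0,\ \mathrm{HC},\ \max_j\big[W_j-\mathbf E_0W_j-3(j+1)e^{w/2}\sqrt{D_j}\big]\Big\}.$$
The test $T_{\theta,w}$ rejects with probability $R^{\lfloor S/\eta\rfloor}(\theta)$. The constants $\mathbf E_0W_j$ depend only on $n$, $\eta$ and $j$. The test uses none of $\lambda$, $g_n$ and $k$.

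**Lemma 2.** *The test $T_{\theta,w}$ is (ϵ, δ)-DP. Also $\mathbf P_0(S>0)\le6e^{-w}$, so its type I error lies in $[\theta,\theta+6e^{-w}]$.*

*Proof of Lemma 2.* Every cell has $N|J|\ge4$, so $1/\sqrt{n|J|}\le\eta/2$. It follows that $S$ is a supremum of statistics $\sum_if(U_i)+\text{const}$ with $0\le f\le\eta$. Its sensitivity is at most $\eta$, and Lemma 1 gives privacy.

By Bernstein's inequality, $\mathbf P_0(\mathrm{HC}>0)\le2\sum_le^{-y_l}\le5e^{-w}$.

Since $e^x-1-x\le(e-2)x^2$ on $[0,1]$, each admissible pair $(\mathcal R,z)$ satisfies
$$\mathbf E_0\exp\sum_J(z_JZ_J-z_J^2)\le\exp\Big(-(3-e)\sum_Jz_J^2\Big).$$
We have $\sum_{z\ge0}e^{-(3-e)z^2}<e$, and $B$ has at most $4^{d-1}$ partitions into $d$ cells. Therefore $\mathbf E_0e^{V_B}\le e\sum_{d\ge1}(4e^{-2})^{d-1}<6$, and so
$$\mathbf E_0V_B\le2,\qquad\mathbf E_0V_B^2\le10. \tag{3}$$

Multinomial counts are negatively associated [18]: nondecreasing functions of disjoint sets of counts have nonpositive covariance. Each $V_B+Z_B$ is nondecreasing in the counts of the finest cells in $B$. Hence $\mathrm{Var}_0W_j\le\frac14(\sqrt{10}+1)^2D_j\le5D_j$. By Chebyshev's inequality, the block statistics add at most $\frac59e^{-w}\sum_{j\ge0}(j+1)^{-2}\le e^{-w}$ to $\mathbf P_0(S>0)$. □

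The next theorem gives the exact boundary.

**Theorem 3.** *Let $p$ be standard normal and assume (2). Let $\lambda=n^{-\beta}$ with $1/2<\beta<1$, and let $\eta=n^{-\gamma+o(1)}$ with $\gamma\ge0$. Define*
$$\beta^*(\gamma)=\frac12+0\vee\operatorname*{ess\,sup}_{u\in\mathbb R}\Big\{\alpha(u)-u^2+\frac{u^2\wedge(1-2\gamma)}2\Big\}. \tag{4}$$

*(a) If $\beta>\beta^*(\gamma)$, the risk of every sequence of (ϵ, δ)-DP tests tends to 1.*

*(b) If $\beta<\beta^*(\gamma)$, the risk of $T_{1/n,\,\log n}$ tends to 0.*

The value $\beta^*(0)$ is the non-private boundary of [4]. Condition (1) forces $\gamma=0$, so Theorem 3 covers every case of [1, Theorem 3]. It also shows, for example, that $\delta=0$ and $\epsilon=e^{-\sqrt{\log n}}$ lose none of the detectable region.

The condition $\eta=n^{-o(1)}$ is necessary to keep that region for all models satisfying (2). Indeed, suppose $\eta\le n^{-c}$ along a subsequence, with $c>0$. A Gaussian signal with mean $\sqrt{2\log n}$ has $\beta^*(0)=1$. Yet $I(s)\le n\eta\lambda\to0$ along the subsequence whenever $\beta>1-c$.

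The following finite-sample result needs neither a normal null nor (2).

**Theorem 4.** *Let $\theta\in(0,1/4)$ and $w=\log(6/\theta)$. There is a constant $C_\theta$ such that, for every null density and all $n,\epsilon,\delta$ with $N\ge8$, the test $T_{\theta,w}$ has type I error at most $2\theta$. Its type II error is at most $2\theta$ whenever, for some $k\ge0$,*
$$s\in\mathcal S_k\quad\text{and}\quad I(s)\ge C_\theta\,\Pi_k(N).$$

A test that knows $s$ needs information of order one. By Theorems 2 and 4, the price of knowing only that $s\in\mathcal S_k$ is thus of order exactly $\Pi_k(N)$ for large $N$. Not knowing $k$ costs only a constant factor. For $k>\sqrt N$, the price equals the bound $\sqrt N$ on the information of any signal. Theorem 4 is then vacuous, and Theorem 2 shows that this is unavoidable up to constants.

For Gaussian location mixtures we can be more precise.

**Theorem 5.** *Let $p=\mathcal N(0,1)$, $g_n=\mathcal N(\mu,1)$ with $\mu=\mu_n$, and $N\to\infty$. Put $\tau=Q^{-1}(1/N)$ and $m=n\lambda Q(\tau-\mu)$.*

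*(a) Assume $\liminf\mu/\tau>1/2$. If $\eta m\to0$, the risk of every sequence of (ϵ, δ)-DP tests tends to 1. If $\eta m\to\infty$, the power of $T_{\theta,w}$ tends to 1 whenever $w+\log(1/\theta)=o(\eta m)$, and in particular for all fixed $\theta,w$.*

*(b) Assume $\liminf\mu/\tau\ge1$, $\eta\to0$, $\epsilon m\to a$ and $\delta m\to b$, with $0<a+b<\infty$. Fix $\theta\in(0,1/2)$. Let $\Psi=\min(1,y(1))$, where*
$$y'=a\,[\min(y,1-y)]_++b,\qquad y(0)=\theta .$$
*Every sequence of (ϵ, δ)-DP tests with type I error at most $\theta+o(1)$ has power at most $\Psi+o(1)$. Let $\xi=(1+(\tau-\mu)_+)/\tau$. If $w\to\infty$ so slowly that $\eta w\to0$ and $\xi\log w\to0$, then the type I error of $T_{\theta,w}$ tends to $\theta$ and its power tends to $\Psi$.*

In (b), the single choice $w=\min(\tau,\eta^{-1/2})$ serves all $\mu\ge\tau-\sqrt\tau$. Under pure DP, $\Psi=\theta e^a$ if $\theta e^a\le1/2$, and $\Psi=1-e^{-a}/(4\theta)$ otherwise.

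## V. Examples

*Gaussian location.* For $\mu=\sqrt{2r\log n}$ we have $\alpha(u)-u^2=-(u-\sqrt r)^2$. Let $\gamma<1/2$. Maximizing in (4) shows that the boundary is $r=\rho^*_\gamma(\beta)$, where
$$\rho_\gamma^*(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta\le\frac34-\frac\gamma2,\\[2pt] \big(\sqrt{1-2\gamma}-\sqrt{1-\gamma-\beta}\big)^2,&\frac34-\frac\gamma2<\beta<1-\gamma,\\[2pt] \infty,&\beta>1-\gamma .\end{cases}$$
Privacy shortens the linear part, raises the curved part, and moves the vertical part to $\beta=1-\gamma$. Table I gives values computed from (4).

| | $r=0.1$ | $r=0.25$ | $r=0.5$ | $r=1$ |
|---|---|---|---|---|
| $\gamma=0$ | 0.600 | 0.750 | 0.914 | 1.000 |
| $\gamma=0.1$ | 0.600 | 0.744 | 0.865 | 0.900 |
| $\gamma=0.25$ | 0.600 | 0.707 | 0.750 | 0.750 |
| $\gamma=0.4$ | 0.583 | 0.600 | 0.600 | 0.600 |

TABLE I: The critical exponent $\beta^*(\gamma)$ for Gaussian location mixtures.

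On the curved part, Theorem 5(a) identifies the critical mean as
$$\mu^*=Q^{-1}\Big(\frac1{n\eta^2}\Big)-Q^{-1}\Big(\frac1{n\eta\lambda}\Big).$$
Here $\lim\mu^*/\tau>1/2$, $\tau-\mu^*\asymp\sqrt{\log n}$, and $\eta m=Q(\tau-\mu)/Q(\tau-\mu^*)$. So for $\mu=\mu^*+x_n/\sqrt{\log n}$ with $x_n=o(\log n)$, detection is possible if $x_n\to\infty$ and impossible if $x_n\to-\infty$.

*Gaussian scale.* For $g_n=\mathcal N(0,\sigma^2)$ and $\gamma<1/2$, formula (4) gives $\beta^*(\gamma)=\frac12+(1-2\gamma)(\frac12-\sigma^{-2})_+$.

*Random means.* If $g_n$ is any mixture of unit-variance normal densities and $p$ is standard normal, then $g_n/p$ is convex and $s\in\mathcal S_0$. Information of order $\sqrt{\log N}$ therefore suffices, whatever the mixing law.

## VI. Conclusion

For a normal null under (2), privacy replaces the cap $1$ in the Cai–Wu formula by $1-2\gamma$, and an adaptive test attains the resulting boundary. For any null density, the same construction pays the optimal order of price for an unknown multimodal signal. We have not determined the best constants in Theorems 2 and 4, or the limiting power inside the critical window on the curved part of the Gaussian boundary.

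## Appendix

*Proof of Theorem 1.* Consider the density
$$q_A=1+s\mathbf 1_{A^c}-\int_{A^c}s .$$
Its chi-squared divergence from the uniform density is at most $\int_{A^c}s^2$. So the total variation distance between their $n$-fold products is at most the first term of the bound.

Also $\mathrm{TV}(q,q_A)\le\int_As$. We can therefore couple samples from $q$ and $q_A$ so that the number $K$ of differing entries is binomial with mean at most $n\int_As$. By Lemma 1, the two rejection probabilities differ by at most $\eta K$. Taking expectations proves the bound. The last claim follows with $A=\{s>\eta\}$. □

*Proof of Theorem 2.* Let $s,s'$ be independent draws from a finitely supported prior. Since $\int qq'=1+\int ss'-\lambda\lambda'$, the second moment of the mixture likelihood ratio is at most
$$\Gamma=\mathbf E\exp\Big(n\int ss'\Big).$$
The average risk of any test is then at least $1-\frac12\sqrt{\Gamma-1}$. Fix a small $\kappa\in(0,1/e)$, and let $N$ be large in terms of $\kappa$.

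*Case $k=0$.* Let $d=\lfloor\log_2\sqrt N\rfloor-1$ and $s_j=\eta2^{-j}\mathbf 1_{(0,4^j/N]}$ for $1\le j\le d$. Then
$$\sum_js_j\le\eta,\qquad\sum_j\int s_j\le\frac{\eta2^{d+1}}N\le n^{-1/2},\qquad n\int s_js_l=2^{-|j-l|}.$$
Form $h=\lfloor\kappa\sqrt d\rfloor$ disjoint groups of $b=\lfloor d/h\rfloor\ge d/(2h)$ indices. Choose one index uniformly and independently from each group, and let $s$ be the sum of the chosen $s_j$. Then $s\in\mathcal S_0$ and $I(s)=n\int s^2\ge h\ge c\sqrt{\log N}$.

Given $s'$, the numbers $v_j=n\int s_js'$ satisfy $v_j\le3$ and $\sum_jv_j\le3h$. Since $e^v\le1+7v$ on $[0,3]$, independence across groups gives
$$\Gamma\le e^{21h/b}\le e^{42\kappa^2}.$$

*Case $k\ge1$.* Let
$$h=\min(k,\lfloor\kappa\sqrt N\rfloor),\qquad x=\log(\sqrt N/h)\ge\log(1/\kappa),\qquad b=\lceil N/(hx)\rceil .$$
Divide $(0,1)$ into $hb$ equal intervals, arranged in $h$ groups of $b$. Choose one interval uniformly and independently from each group. Let $s=\eta$ on the chosen intervals and $s=0$ elsewhere.

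Then $s\in\mathcal S_k$ and $\sqrt n\lambda=\sqrt N/b\le xe^{-x}\le1$. Since $N/(hx)\ge1$, each chosen interval carries information $N/(hb)\in[x/2,x]$. Thus $I(s)\ge hx/2$, and
$$\Gamma\le(1+e^x/b)^h\le\exp(xe^{-x})\le\exp(\kappa\log(1/\kappa)).$$
If $h=k$, then $\Pi_k=h(1+2x)\le3hx$. Otherwise $h\ge\kappa\sqrt N/2$, while $\Pi_k\le2\sqrt N$. Either way, $I(s)\ge c\Pi_k$.

In both cases the bound on $\Gamma$ tends to 1 as $\kappa\to0$. Choosing $\kappa$ in terms of $\zeta$ completes the proof. □

We record one fact for the tail counts. For an interval $J$ of length $t$, let $m_J=n\int_Js$. Since $\lambda\le n^{-1/2}$,
$$\mathbf E_s\nu(J)\ge m_J-\sqrt{nt},\qquad\mathrm{Var}_s\nu(J)\le nt+m_J. \tag{5}$$

*Proof of Theorem 3.* Put $f(u)=\alpha(u)-u^2$ and
$$H(u)=\tfrac12+f(u)+\tfrac12\big(u^2\wedge(1-2\gamma)\big).$$
If $X\sim g_n$, then $X/\sqrt{2\log n}$ has density $n^{f(u)+o(1)}$, uniformly in $u$. This density integrates to one. Hence $f\le0$ almost everywhere, and $\int n_0^f<\infty$ for some fixed $n_0>1$. For any set $\Omega$ of positive measure and $n\ge n_0$, it follows that
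$$\int_\Omega n^f\le(n/n_0)^{\operatorname{ess\,sup}_\Omega f}\int n_0^f. \tag{6}$$

(a) Let $u_0=\sqrt{(1-2\gamma)_+}$, and let $A$ be the set of p-values corresponding to $|u|>u_0$. For $|u|<u_0$ we have $1+2\alpha(u)-u^2=2H(u)$. For $|u|>u_0$ we have $1-\gamma+f(u)=H(u)$. Using (6) on the unbounded region, we get
$$n\int_{A^c}s^2\le n^{2(\beta^*(\gamma)-\beta)+o(1)},\qquad n\eta\int_As\le n^{\beta^*(\gamma)-\beta+o(1)}.$$
Both tend to zero, and Theorem 1 applies.

(b) Since $H\le1-\gamma$ almost everywhere, the hypothesis forces $\gamma<1/2$. There are $\kappa>0$ and a bounded set $\Omega$ of positive measure, on one side of the origin, on which
$$H(u)\ge\beta+2\kappa,\qquad u^2\le u_1^2+2\kappa,\qquad\text{where }u_1=\inf_\Omega|u|.$$
Put $v=u_1^2\wedge(1-2\gamma)$, and choose $l$ with $n^{-v}/2<t_l\le n^{-v}$. Then $|l|=O(\log n)$ and $y_l=O(\log n)$.

Because $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$, one of the two tail intervals $J$ of length $t_l$ contains all p-values corresponding to $\Omega$. On $\Omega$ we have $f\ge\beta+\kappa-(1+v)/2$. Therefore
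$$m_J\ge n^{(1-v)/2+\kappa+o(1)}.$$
Both $\sqrt{nt_l}$ and the penalty for $J$ are at most $n^{(1-v)/2+o(1)}$. By (5) and Chebyshev's inequality, $S\ge\eta m_J/2$ with probability tending to one. As $(1-v)/2\ge\gamma$, this is at least $n^{\kappa+o(1)}$. Lemma 1 with $\theta'=1/n$ shows that the power tends to one. By Lemma 2, the type I error is at most $7/n$. □

The proof of Theorem 4 rests on two lemmas. For a cell $J$, let $\bar s_J$ be the mean of $s$ on $J$, and set
$$\sigma_J=\sqrt{n|J|}\,\bar s_J,\qquad I_J=n|J|\psi(\bar s_J)=\sigma_J\min\big(\sigma_J,\sqrt{N|J|}\big).$$
For a partition $\mathcal R$ of $(0,1]$ into cells, put $I_{\mathcal R}=\sum_{J\in\mathcal R}I_J$.

**Lemma 3.** *Let $s\in\mathcal S_k$, and let $\Lambda$ consist of its cut points together with 0 and 1. Suppose each $J\in\mathcal R$ satisfies $|J|=1/M$ or $|J|\le\operatorname{dist}(J,\Lambda)$. Then $I(s)\le3I_{\mathcal R}+64(k+2)$.*

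*Proof of Lemma 3.* Let $\bar s$ equal $\bar s_J$ on each $J\in\mathcal R$. Up to finitely many points, $(0,1)$ is a disjoint union of intervals $(t,t+\ell)$ or $(t-\ell,t)$, with $t\in\Lambda$, on which $s$ is nonincreasing in the distance from $t$.

Consider $(t,t+\ell)$; the other type is symmetric. For $2/M<u<\ell$, the cell containing $t+u/2$ has length at most $u/2$, so it lies in $[t,t+u]$. Hence $s(t+u)\le\bar s(t+u/2)$. Apply $\psi$, integrate in $u$, and sum over the intervals. These points contribute at most $2I_{\mathcal R}$ to $I(s)$.

The remaining points are within $2/M$ of $\Lambda$. The cells containing them have length at most $2/M$, and so have total length at most $8(k+2)/M$. On each such cell,
$$n\int_J\psi(s)\le n\eta|J|\bar s_J\le I_J+N|J|.$$
Summing and using $N/M<8$ proves the lemma. □

**Lemma 4.** *Let $\mathcal R$ be a refinement of $\mathcal P_j$ into $D_j+L$ cells. With $\mathbf P_s$-probability at least $1-\theta$,*
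$$W_j-\mathbf E_0W_j\ge I_{\mathcal R}/64-2L-C\sqrt{D_j},$$
*where $C$ depends only on $\theta$.*

*Proof of Lemma 4.* For disjoint cells and weights $0\le z_J\le\sqrt{N|J|}$,
$$\mathbf E_s\sum z_JZ_J\ge\sum z_J\sigma_J-\|z\|_2,\qquad\mathrm{Var}_s\sum z_JZ_J\le\|z\|_2^2+\sum z_J\sigma_J. \tag{7}$$
The first bound follows from $\mathbf E_sZ_J=\sigma_J-\lambda\sqrt{n|J|}$ and Cauchy–Schwarz. The second holds because the variance is at most $\sum z_J^2(1+\bar s_J)$, and $z_J\bar s_J\le\sigma_J$.

Write $D=D_j$. For a block $B$, let $d_B$ be the number of cells of $\mathcal R$ in $B$. Call $B$ *strong* if the sum of $I_J$ over these cells is at least $56d_B$, and *weak* otherwise. Write $I_{\mathcal R}=I'+I''$ for the strong and weak contributions. Then $2(W_j-\mathbf E_0W_j)=Y_1+Y_2+Y_3$, where
$$Y_1=\sum_{\rm strong}(V_B-\mathbf E_0V_B),\qquad Y_2=\sum_{\rm weak}(V_B-\mathbf E_0V_B),\qquad Y_3=\sum_BZ_B .$$

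*Strong blocks.* For each $J\in\mathcal R$ in a strong block, take $z_J=\lfloor\frac12\min(\sigma_J,\sqrt{N|J|})\rfloor$. Recall that $\sqrt{N|J|}\ge2$. Treating $\sigma_J\ge2$ and $\sigma_J<2$ separately gives
$$I_J/4-1\le z_J\sigma_J\le I_J/2,\qquad z_J^2\le z_J\sigma_J/2 .$$
By (3), $Y_1\ge\sum_J(z_JZ_J-z_J^2-3)$. This sum has at most $I'/56$ terms. By (7), its mean is at least $I'/16-\sqrt{I'}$ and its variance is at most $I'$.

*Weak blocks.* Generate the sample by declaring each record null with probability $1-\lambda$. Let $V_B'$ be $V_B$ computed from the counts of the null records only, with the same $n$ and the same centering. By monotonicity, $0\le V_B'\le V_B$. Also $V_B'$ is stochastically smaller than $V_B$ under $\mathcal H_0$. The null counts are part of a multinomial vector, so (3) and negative association give $\mathrm{Var}\sum_{\rm weak}V_B'\le10D$.

To bound the mean, label each null record in $B$ by its finest cell, and give all other records one common label. The chi-squared divergence of this label distribution from its counterpart under $\mathcal H_0$ is $\lambda^2|B|/(1-|B|)$. As $|B|\le1/2$, the divergence for $n$ labels is at most $e^{2|B|}-1\le4|B|$. By Cauchy–Schwarz and (3),
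$$|\mathbf E_sV_B'-\mathbf E_0V_B|\le7\sqrt{|B|}.$$
Thus $Y_2$ is bounded below by a variable with mean at least $-7\sqrt D$ and variance at most $10D$.

*Linear term.* Put $\Sigma=\sum_B\sigma_B$. By (7), $Y_3$ has mean at least $\Sigma-\sqrt D$ and variance at most $D+\Sigma$. A weak block with $d_B=1$ contributes at most $\min(56,\sigma_B^2)\le8\sigma_B$ to $I''$. Any other weak block contributes at most $112(d_B-1)$. Hence $I''\le8\Sigma+112L$.

Apply Chebyshev's inequality three times, each with error $\theta/3$, and absorb the square roots of $I'$ and $\Sigma$. With probability at least $1-\theta$,
$$Y_1\ge I'/32-C,\qquad Y_2\ge-C\sqrt D,\qquad Y_3\ge\Sigma/4-C\sqrt D .$$
Since $\Sigma/4\ge I''/32-3.5L$, the lemma follows. □

*Proof of Theorem 4.* Lemma 2 gives the type I bound. Since $I(s)\le\sqrt N$, we may take $C_\theta>1$ and assume $k\le\sqrt N$.

If $k=0$, take $j=0$ and $\mathcal R=\mathcal P_0$. This partition satisfies the hypothesis of Lemma 3, with $D_0=2\log_2M$ and $L=0$.

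If $k\ge1$, take the smallest $j\ge1$ with $D_j=M2^{1-j}\le2k^2$. It exists because the last partition has two blocks. Either $j=1$ or $2^j<2M/k^2$, so $j\le2\log(eN/k^2)$. Starting from $\mathcal P_j$, repeatedly bisect any cell with $|J|>1/M$ and $\operatorname{dist}(J,\Lambda)<|J|$. The resulting partition $\mathcal R$ satisfies the hypothesis of Lemma 3. Each point of $\Lambda$ causes at most three bisections at each of $j-1$ levels, so $L\le3(k+2)(j-1)$.

In both cases, $k+2$, $L$ and $(j+1)\sqrt{D_j}$ are at most an absolute constant times $\Pi_k(N)$. Lemmas 3 and 4 now give, with probability at least $1-\theta$,
$$S\ge I(s)/192-C\,\Pi_k(N),$$
where $C$ depends only on $\theta$. As $\Pi_k(N)\ge1$, this exceeds $6\log(1/\theta)+3$ when $C_\theta$ is large enough. By Lemma 1, the type II error is at most $2\theta$. □

*Proof of Theorem 5.* Let $\varphi$ be the standard normal density. The hazard rate $h=\varphi/Q$ satisfies the standard bounds $x\le h(x)\le1+x_+$.

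Take $A=(0,1/N]$, so that $n\int_As=m$. Direct integration gives $n\int_{A^c}s^2=n\lambda^2e^{\mu^2}Q(2\mu-\tau)$. Moreover,
$$(\eta m)^2=\frac{n\lambda^2Q(\tau-\mu)^2}{Q(\tau)},\qquad e^{\mu^2}\varphi(2\mu-\tau)\varphi(\tau)=\varphi(\tau-\mu)^2 .$$
With $\xi=(1+(\tau-\mu)_+)/\tau$, it follows that for $2\mu>\tau>0$,
$$n\int_{A^c}s^2=(\eta m)^2\frac{h(\tau-\mu)^2}{h(\tau)h(2\mu-\tau)}\le(\eta m)^2\frac{\xi^2\tau}{2\mu-\tau}. \tag{8}$$

(a) The right side of (8) is $O((\eta m)^2)$, so Theorem 1 gives the first claim. For the second, use $l=0$. By (5), $\eta\nu(A)$ has mean at least $\eta m-1$ and variance at most $1+\eta m$. Its penalty in HC is at most $\sqrt{2w}+w$. Thus $S\ge\eta m/2$ with probability tending to one, and Lemma 1 applies for every fixed $\theta'$.

(b) Here $m\to\infty$ and $\xi\to0$. Put $v(y)=a[\min(y,1-y)]_++b$. Expanding $e^{\pm\epsilon}$ shows that, uniformly on $[0,1]$,
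$$R(y)=\min\{1,\ y+(v(y)+o(1))/m\}.$$
This is Euler's scheme with step $1/m$ for the nonnegative Lipschitz field $v$, with errors $o(1/m)$ per step, stopped at 1. The discrete Gronwall inequality gives
$$R^{j_n}(\theta_n)\to\Psi\qquad\text{whenever }\theta_n\to\theta\text{ and }j_n/m\to1. \tag{9}$$

For the upper bound, let $\phi$ be DP with type I error at most $\theta+o(1)$. The right side of (8) tends to zero, so $\mathbf E_{q_A}\phi\le\theta+o(1)$. Use the coupling from the proof of Theorem 1, and let $j_n=\lceil m+m^{2/3}\rceil$. Then $\mathbf P(K>j_n)\to0$. The iterates $R^j$ are concave and nondecreasing, and they increase with $j$. Jensen's inequality and (9) give
$$\mathbf E_s\phi\le R^{j_n}(\mathbf E_{q_A}\phi)+o(1)\le\Psi+o(1).$$

For attainment, Lemma 2 shows that the type I error tends to $\theta$. Take $l=-\lceil2\log_2w\rceil$, $J=(0,t_l]$ and $\tau'=Q^{-1}(t_l)$. From $|l|\log2=\int_\tau^{\tau'}h$ we get $\tau'-\tau\le|l|/\tau\le|l|\xi$. Hence
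$$0\le\log\frac m{m_J}=\int_{\tau-\mu}^{\tau'-\mu}h\le|l|\xi+(|l|\xi)^2\to0 .$$
By (5), $\eta\nu(J)$ has mean at least $\eta m-o(1)$ and variance at most $2^l+\eta^2m\to0$. Its penalty is $\sqrt{2^{l+1}y_l}+\eta y_l\to0$. Since $\eta m\to a+b>0$, there are integers $j_n$ with $j_n/m\to1$ and $\mathbf P_s(\lfloor S/\eta\rfloor\ge j_n)\to1$. By (9), the power is at least $\Psi-o(1)$. □

## References

[1] R. Zhang, "Detection of sparse mixtures with differential privacy," *IEEE Journal on Selected Areas in Information Theory*, 2024.

[2] Y. I. Ingster, "Minimax detection of a signal for $\ell_n^p$-balls," *Mathematical Methods of Statistics*, vol. 7, no. 4, pp. 401–428, 1998.

[3] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *The Annals of Statistics*, vol. 32, no. 3, pp. 962–994, 2004.

[4] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Transactions on Information Theory*, vol. 60, no. 4, pp. 2217–2232, 2014.

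[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006, pp. 265–284.

[6] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," in *ACM Symposium on Theory of Computing*, 2019, pp. 310–321.

[7] H. Asi, J. C. Duchi, S. Haque, Z. Li, and F. Ruan, "Universally instance-optimal mechanisms for private statistical estimation," in *Conference on Learning Theory*, 2024.

[8] J. Acharya, Z. Sun, and H. Zhang, "Differentially private testing of identity and closeness of discrete distributions," in *Advances in Neural Information Processing Systems*, 2018.

[9] J. Awan and A. Slavković, "Differentially private uniformly most powerful tests for binomial data," in *Advances in Neural Information Processing Systems*, 2018.

[10] I. Kim, "Sharp minimax rates for smooth two-sample testing under central differential privacy," arXiv:2607.23974, 2026.

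[11] E. K. H. Hung, "Minimax signal detection in regression under differential privacy," arXiv:2611.04064, 2026.

[12] Y. Wei, M. J. Wainwright, and A. Guntuboyina, "The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii," *The Annals of Statistics*, vol. 47, no. 2, 2019.

[13] O. Collier, L. Comminges, and A. B. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *The Annals of Statistics*, vol. 45, no. 3, 2017.

[14] I. Diakonikolas, D. M. Kane, and V. Nikishkin, "Testing identity of structured distributions," in *ACM-SIAM Symposium on Discrete Algorithms*, 2015.

[15] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *The Annals of Statistics*, vol. 29, no. 1, 2001.

[16] L. Birgé, "On the risk of histograms for estimating decreasing densities," *The Annals of Statistics*, vol. 15, no. 3, 1987.

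[17] D. L. Donoho, "CART and best-ortho-basis: A connection," *The Annals of Statistics*, vol. 25, no. 5, 1997.

[18] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *The Annals of Statistics*, vol. 11, no. 1, pp. 286–295, 1983.
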